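\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{claim}[Theorem]{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\def\eps{\varepsilon}
\renewcommand\phi{\varphi}
\DeclareMathOperator\gen{gen}
\DeclareMathOperator\Prob{Prob}
\DeclareMathOperator\err{err}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\A{\mathcal A}
\newcommand\step[1]{\par\medskip\noindent #1:}
\setlist{topsep=3pt,noitemsep}

\begin{document}
\title{Secret Sharing with Real Shares\\ and the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csirmaz showed that, with measurable recovery functions, an infinite access
structure has a perfect scheme exactly when it is open, and a ramp scheme
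exactly when it is $G_\delta$. His constructions may hand uncountably many
numbers to a participant. We ask when one real number per participant is
enough. It is enough for all open, or for all $G_\delta$, structures on a set
$P$ if and only if $|P|\le\aleph_1$. More generally, for infinite $\lambda$,
shares of $\lambda$ bits are enough if and only if $|P|\le\lambda^+$, and the
lower bound holds for a bipartite graph. The structure formed by the sets of
reals which contain a three-term arithmetic progression can be realized with
real shares if and only if the continuum hypothesis holds. We characterize
the structures having a perfect scheme with real shares by moments of random
variables. For graphs, and for structures whose unqualified sets have bounded
finite size, we give combinatorial characterizations for all four scheme
types. Finally, relaxing perfect security to weakly perfect, or weakly
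perfect to ramp, can reduce the share size from an arbitrarily large cardinal
to a single real number.

\smallskip\noindent{\sl Classification:} 94A62, 60A10, 03E50, 05C63
\end{abstract}


\section{Introduction}

This paper is about the size of the shares when a secret is distributed among
infinitely many participants. In the basic examples of infinite secret
sharing a share is a real number, or a point on a line
\cite{blakley-swanson,chor-kush,examples}. The general theory is due to
Csirmaz \cite{csirmaz}. He considered four security requirements, which
define \emph{perfect}, \emph{weakly perfect}, \emph{ramp} and \emph{weakly
ramp} schemes. When the recovery functions are measurable, as we assume
throughout, the first two types realize exactly the open access structures,
and the last two exactly the $G_\delta$ ones. The schemes in his proofs come
from span programs and Hilbert-space programs of unrestricted dimension, and
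a participant gets a separate number for each generating set he belongs to.
Is this necessary, or can every share be a single real number?

For countably many participants real shares are more than enough.
Komargodski, Naor and Yogev \cite{kny} realize every open structure by giving
$2^{t-1}$ bits to the $t$-th participant, and Mazor \cite{mazor} proved that
exponential growth cannot be avoided. His bound, like the bounds for finite
structures in \cite{beimel,large,williamson}, rests on inequalities between
finite entropies. Such bounds do not apply to a real share, which can hold
countably many other real shares. We know of no earlier example of a
realizable structure for which real shares are insufficient.

Section \ref{sec:worst} determines the worst case exactly. For an infinite
cardinal $\lambda$, shares of $\lambda$ bits suffice for all realizable
structures on $P$ if and only if $|P|\le\lambda^+$. The upper bound is a
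transfinite version of the scheme in \cite{kny}. The lower bound holds for a
bipartite graph and for all four scheme types. When the participants are
indexed by the reals, our question is therefore independent of the axioms of
set theory. This happens even for one explicit structure. Call a set of reals
qualified if it contains a three-term arithmetic progression. This structure
has a scheme with real shares if and only if the continuum hypothesis holds.

Next we turn to individual structures. In Section \ref{sec:moment} we
introduce \emph{moment programs}, and prove that they realize exactly the
structures which have a perfect scheme with real shares. Section
\ref{sec:labels} gives a combinatorial answer for graphs, and for structures
whose unqualified sets have bounded finite size. Such a structure has a
perfect, or a weakly perfect, scheme with real shares if and only if the
participants can be given countably many labels each, so that every qualified
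set is certified by finitely many equalities and inequalities between labels.
Ramp and weakly ramp schemes correspond to countable intersections of
structures certified in this way. In particular, threshold structures have
real shares on any number of participants, which neither span programs over
finite fields nor Hilbert-space programs can achieve with countably many
vectors per participant.

For a graph the first condition also has a geometric form: there are Hilbert
space vectors $a_p$, $b_p$ such that $pq$ is an edge exactly when
$\langle a_p,b_q\rangle\ne0$. Representations by a single family of vectors
were studied by Tao and Tserunyan \cite{tao-tserunyan}, who found an
uncountable graph having none.

Section \ref{sec:gaps} shows that the scheme type has an unlimited effect on
the share size. There are structures generated by pairs and triples which
have weakly perfect schemes with real shares and with constant arbitrarily
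close to $1$, while their perfect schemes need shares as large as any open
structure on the same set does. Thus the equivalence of perfect and weakly
perfect schemes proved in \cite{csirmaz} fails under every infinite bound on
the share size. Graphs give an unlimited gap between weakly perfect and ramp
schemes. Section \ref{sec:conclusion} lists some questions which remain open.


\section{Definitions}\label{sec:def}

We recall the notions of \cite{csirmaz}, define the share size, and collect
the facts about conditional independence used in the lower bounds. We work in
ZFC. The letter $\lambda$ always denotes an infinite cardinal, and
$\lambda^+$ is its successor. A \emph{sign} is an element of $\{-1,1\}$.

\subsection{Access structures}

An \emph{access structure} on the set $P$ of participants is a non-empty,
upward closed family $\A\subseteq2^P$ with $\emptyset\notin\A$. Its members
are the \emph{qualified} sets. It is convenient to allow qualified
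singletons, although none of our counterexamples has one. The family of all
supersets of members of $\mathcal B$ is denoted by $\gen(\mathcal B)$. A
family is \emph{open} if it is generated by finite sets, and it is $G_\delta$
if it is a countable intersection of open families. A \emph{graph} with at
least one edge is identified with the structure generated by its edges. A
structure is \emph{bounded} if, for some integer $k$, every unqualified set
has at most $k$ elements. Graphs and bounded structures are open.

\subsection{Schemes and their types}

A \emph{scheme} consists of jointly distributed random variables: the secret
$\xi_s$, and a share $\xi_p$ for each $p\in P$. Some event of the secret must
have probability strictly between $0$ and $1$. For $A\subseteq P$ the
collection $\xi_A=(\xi_p:p\in A)$ carries the $\sigma$-algebra generated by
the individual shares. We say that $\xi_A$ \emph{determines} a random
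variable if the latter is almost surely equal to a measurable function of
$\xi_A$. In a scheme realizing $\A$ the shares of every qualified set must
determine the secret.

\begin{Definition}
Let $B$ run over the unqualified sets, $U$ over the events of $\xi_B$, and
$E$ over the events of $\xi_s$. Consider the inequalities
\begin{equation}\label{eq:type}
  \frac1c\Prob(U)\Prob(E)\le\Prob(U\cap E)\le c\Prob(U)\Prob(E).
\end{equation}
The scheme is \emph{perfect} if they hold with $c=1$, \emph{weakly perfect}
if they hold with some fixed $c$, and \emph{ramp} if they hold with a $c$
depending on $B$ only. It is \emph{weakly ramp} if $\Prob(U\cap E)>0$
whenever $\Prob(U)\Prob(E)>0$.
\end{Definition}

Each type implies the next one. Replacing the secret by a two-valued function
of it, which takes both values with positive probability, preserves the
realized structure and the type. So from now on the secret is a random sign
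$\zeta$, and our lower bounds are valid for arbitrary secrets. A scheme is
then described by the two distributions $\mu_+$ and $\mu_-$ of the shares
given $\zeta=\pm1$. It is perfect when these agree on every unqualified set,
whatever the distribution of $\zeta$ is. If $\mu_+\le c\mu_-$ and
$\mu_-\le c\mu_+$ on the events of $\xi_B$, then (\ref{eq:type}) holds for
$B$. In our constructions $\zeta$ is uniform.

\subsection{Share size}

\begin{Definition}
A scheme has \emph{$\lambda$-bit shares} if each $\xi_p$ takes values in
$\{0,1\}^\lambda$, equipped with the product $\sigma$-algebra. When
$\lambda=\aleph_0$ we say that it has \emph{real shares}.
\end{Definition}

The name is justified by the Borel isomorphisms between $\{0,1\}^\omega$,
$\R$ and $\R^\omega$. For $K\subseteq\lambda$ we write $\xi_p|K$ for the bits
of $\xi_p$ at the positions in $K$, and similarly $\xi_A|K$. A perfect scheme
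can be made to distribute a uniform real from $[0,1]$ without increasing
$\lambda$, by sharing the binary digits independently.

The \emph{error} of $A\subseteq P$ is
$\err(A)=\inf_g\Prob(g(\xi_A)\ne\zeta)$, where $g$ runs over the measurable
sign-valued functions.

\begin{claim}\label{claim:err}
Consider a scheme with $\lambda$-bit shares.
\begin{itemize}
\item[\upshape(a)] In the definition of $\err(A)$ it is enough to take
functions which read finitely many bits of finitely many shares.
\item[\upshape(b)] $\err(A)=0$ if and only if $\xi_A$ determines $\zeta$. In
a weakly ramp scheme this happens if and only if $A$ is qualified.
\item[\upshape(c)] In a weakly perfect scheme there is a $\delta>0$ such that
$\err(B)\ge\delta$ for all unqualified $B$.
\end{itemize}
\end{claim}
\begin{proof}
(a) Events can be approximated in measure by members of a generating algebra.

(b) Guesses with error below $2^{-n}$ converge to $\zeta$ almost surely. If
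$\xi_A$ determines $\zeta$, then $\{\zeta=1\}$ is almost surely equal to an
event $U$ of $\xi_A$, and $\Prob(U\cap\{\zeta=-1\})=0$. The weakly ramp
condition forbids this for unqualified $A$.

(c) By (\ref{eq:type}) every guess of $B$ fails with probability at least
$\frac1c\min_{z=\pm1}\Prob(\zeta=z)$.
\end{proof}

\begin{claim}\label{claim:combine}
Suppose each of the structures $\A_i$ has a perfect scheme with $\lambda$-bit
shares.
\begin{itemize}
\item[\upshape(a)] The union of at most $\lambda$ of them has a perfect
scheme with $\lambda$-bit shares.
\item[\upshape(b)] The intersection of countably many of them has a ramp
scheme with $\lambda$-bit shares.
\end{itemize}
\end{claim}
\begin{proof}
(a) Share the same secret by all the schemes, independently given $\zeta$.

(b) The intersection of two structures is realized perfectly by sharing a
fresh uniform sign $\zeta'$ in the first scheme and $\zeta\zeta'$ in the
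second one. Hence we may assume $\A_1\supseteq\A_2\supseteq\cdots$. Given
$\zeta$, choose independent signs $\zeta_n$, each equal to $\zeta$ with
probability $2/3$, and share $\zeta_n$ by the $n$-th scheme. A set in the
intersection learns all $\zeta_n$, and their averages tend to $\zeta/3$.

Given $\zeta$ the rounds are independent. The two possible distributions of a
round are within a factor $2$ of each other. If $B\notin\A_N$, then they
agree on $B$ in all rounds $n\ge N$. Thus (\ref{eq:type}) holds for $B$ with
$c=2^N$.
\end{proof}

When using this claim we silently omit empty families from unions, and the
family $2^P$ from intersections.

\subsection{Conditional independence}

We write $\alpha\perp\beta\mid\rho$ if $\alpha$ and $\beta$ are conditionally
independent given $\rho$. This relation is defined through conditional
expectations, so it needs no regularity of the probability space. It is
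symmetric in $\alpha$ and $\beta$, and it satisfies the \emph{chain rule}
\cite{kallenberg}:
$$
 \alpha\perp(\beta,\gamma)\mid\rho \quad\Longleftrightarrow\quad
 \alpha\perp\beta\mid\rho ~\text{ and }~ \alpha\perp\gamma\mid(\beta,\rho).
$$

\begin{claim}\label{claim:ci}
\leavevmode
\begin{itemize}
\item[\upshape(a)] Let $\theta$ be a collection of at most $\lambda$ random
bits, $\rho$ be any random variable, and $X\subseteq P$. There is a
$C\subseteq X$ with $|C|\le\lambda$ such that
$\theta\perp\xi_X\mid(\xi_D,\rho)$ whenever $C\subseteq D\subseteq X$.
\item[\upshape(b)] Suppose the scheme is weakly ramp,
$\xi_X\perp(\zeta,\xi_Y)\mid\xi_C$, and $X\cup Y$ is qualified. Then
$C\cup Y$ is qualified.
\end{itemize}
\end{claim}
\begin{proof}
(a) At most $\lambda$ events depend on finitely many bits of $\theta$. The
conditional probability of each of them given $(\xi_X,\rho)$ is a function of
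$\rho$ and of countably many shares. Let $C$ consist of the owners of all
these shares. By the monotone class theorem, the conditional probability of
every event of $\theta$ given $(\xi_X,\rho)$ is determined by $(\xi_C,\rho)$.
This gives the statement.

(b) By the chain rule $\zeta\perp\xi_X\mid\xi_{C\cup Y}$. Hence
$\zeta=\E(\zeta\mid\xi_{X\cup C\cup Y})=\E(\zeta\mid\xi_{C\cup Y})$, and
Claim \ref{claim:err}(b) applies.
\end{proof}


\section{Real shares suffice up to $\aleph_1$ participants}\label{sec:worst}

By Claim \ref{claim:ci}(a), whatever a large set knows about a small share is
already known to a small subset. The lower bound uses this fact twice, in
opposite directions. A similar boundary between $\aleph_1$ and $\aleph_2$ is
known for the weak Freese--Nation property of partial orders \cite{fks}.

\begin{claim}\label{claim:chain}
Take a weakly ramp scheme with $\lambda$-bit shares, and let $X\subseteq P$.
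Suppose that for each $C\subseteq X$ with $|C|\le\lambda$ there is a
participant $y$ such that $C\cup\{y\}$ is unqualified, while $\{x,y\}$ is
qualified for all but at most $\lambda^+$ many $x\in X$. Then
$|X|\le\lambda^+$.
\end{claim}
\begin{proof}
We build an increasing chain of sets $C_\alpha\subseteq X$ for
$\alpha<\lambda^+$, each of size at most $\lambda$. Start from the empty set,
and take unions at limit stages. Given $C_\alpha$, let $y_\alpha$ be the
participant provided by the assumption. Obtain $C_{\alpha+1}$ by adding to
$C_\alpha$ the set which Claim \ref{claim:ci}(a) gives for
$\theta=(\zeta,\xi_{y_\alpha})$ and constant $\rho$. With
$M=\bigcup_\alpha C_\alpha$ we have
\begin{equation}\label{eq:chain1}
  \xi_X\perp(\zeta,\xi_{y_\alpha})\mid\xi_M \qquad\text{for all }\alpha<\lambda^+.
\end{equation}
If $|X|>\lambda^+$, then there is an $x\in X$ for which every
$\{x,y_\alpha\}$ is qualified. Apply Claim \ref{claim:ci}(a) to
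$\theta=\xi_x$ and the set $M$. As $\lambda^+$ is regular, the resulting
subset of $M$ lies in some $C_\alpha$, and for this $\alpha$
\begin{equation}\label{eq:chain2}
  \xi_x\perp\xi_M\mid\xi_{C_\alpha}.
\end{equation}
The chain rule turns (\ref{eq:chain1}) and (\ref{eq:chain2}) into
$\xi_x\perp(\zeta,\xi_{y_\alpha})\mid\xi_{C_\alpha}$. By Claim
\ref{claim:ci}(b) the set $C_\alpha\cup\{y_\alpha\}$ is qualified, contrary
to the choice of $y_\alpha$.
\end{proof}

\begin{Theorem}\label{thm:worst}
For a set $P$ and an infinite cardinal $\lambda$ these conditions are
equivalent.
\begin{enumerate}
\item[\upshape1.] $|P|\le\lambda^+$.
\item[\upshape2.] Every open structure on $P$ has a perfect scheme with
$\lambda$-bit shares.
\item[\upshape3.] Every $G_\delta$ structure on $P$ has a ramp scheme with
$\lambda$-bit shares.
\item[\upshape4.] Every bipartite graph on $P$ has a weakly ramp scheme with
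$\lambda$-bit shares.
\end{enumerate}
\end{Theorem}
\begin{proof}
Claim \ref{claim:combine}(b) gives $2\Rightarrow3$, and $3\Rightarrow4$ is
immediate.

\step{$1\Rightarrow2$}
We adapt the scheme of \cite{kny}. Well-order $P$ so that everybody has at
most $\lambda$ predecessors. Define a sign $r_F$ for each finite
$F\subseteq P$. Put $r_\emptyset=1$, put $r_F=\zeta$ if $F$ is qualified, and
choose all other $r_F$ uniformly and independently. Participant $p$ receives
$r_F\,r_{F\cup\{p\}}$ for each finite set $F$ of his predecessors. This is at
most $\lambda$ bits.

A finite qualified set multiplies the values belonging to its initial
segments, and the product telescopes to $\zeta$. Let $B$ be unqualified.
Negate $\zeta$ together with all $r_F$ for which $F\not\subseteq B$. This is
consistent with the definition, as no qualified set lies in $B$, and it
preserves the distribution. It leaves the shares of $B$ unchanged, since for
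$p\in B$ either both or none of $F$ and $F\cup\{p\}$ are subsets of $B$.
Hence $\mu_+$ and $\mu_-$ agree on $B$.

\step{$4\Rightarrow1$}
Suppose $|P|\ge\lambda^{++}$. Pick distinct participants $x_\alpha$,
$y_\beta$ for $\alpha,\beta<\lambda^{++}$, and join $x_\alpha$ to $y_\beta$
when $\alpha\ge\beta$. Let $X$ be the set of all $x_\alpha$. The indices in a
set $C\subseteq X$ of size at most $\lambda$ are below some $\beta$. Then
$C\cup\{y_\beta\}$ spans no edge, and $y_\beta$ has at most $\lambda^+$
non-neighbors in $X$. By Claim \ref{claim:chain} this graph has no weakly
ramp scheme with $\lambda$-bit shares.
\end{proof}

The graph in this proof is defined from a well-ordering. The two structures
in the next theorem need none. The argument for the first one combines the
counting behind Sierpi\'nski's planar form of the continuum hypothesis
\cite{sierpinski} with an infinite analogue of the independent sequences used
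for finite lower bounds \cite{beimel,large}.

\begin{Theorem}\label{thm:ch}
Let $\A$ be either of the following structures.
\begin{itemize}
\item[\upshape(a)] The participants are the reals, and a set is qualified if
it contains three distinct numbers in arithmetic progression.
\item[\upshape(b)] The bipartite graph between $\R$ and $\R^\omega$ in which
a number is joined to the sequences where it does not occur.
\end{itemize}
If $2^{\aleph_0}=\aleph_1$, then $\A$ has a perfect scheme with real shares.
Otherwise it does not even have a weakly ramp scheme with real shares.
\end{Theorem}
\begin{proof}
Both structures are open and have continuum many participants, so the first
statement follows from Theorem \ref{thm:worst}. Now let
$2^{\aleph_0}\ge\aleph_2$, and suppose there is a weakly ramp scheme with
real shares. In case (b) this contradicts Claim \ref{claim:chain} with
$X=\R$: for a countable $C$ take a sequence $y$ which lists all elements of
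$C$.

In case (a) choose disjoint sets $L,R\subset\R$ with $|L|=\aleph_1$ and
$|R|=\aleph_2$ whose union is linearly independent over $\mathbb Q$. The
midpoints $m(u,v)=(u+v)/2$, where $u\in L$ and $v\in R$, are distinct. Let
$X$ be their set. The only progressions in $L\cup R\cup X$ are the triples
$u,m(u,v),v$. Indeed, these numbers have non-negative coordinates in the
basis $L\cup R$, so the support of the middle term of a progression contains
the supports of the other two terms.

Claim \ref{claim:ci}(a) gives an $X_0\subseteq X$ of size at most $\aleph_1$
for $\theta=(\zeta,\xi_L)$ and constant $\rho$. Pick $v\in R$ such that no
$m(u,v)$ is in $X_0$. The same claim gives a countable $X_1\subseteq X$ for
$\theta=\xi_v$ and $\rho=(\zeta,\xi_L)$. With $C=X_0\cup X_1$ we have
$$
  \xi_X\perp(\zeta,\xi_L)\mid\xi_C \qquad\text{and}\qquad
  \xi_X\perp\xi_v\mid(\xi_C,\zeta,\xi_L),
$$
and so $\xi_X\perp(\zeta,\xi_L,\xi_v)\mid\xi_C$. As $L$ is uncountable, there
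is a $u\in L$ with $m(u,v)\notin C$. The set $X\cup\{u,v\}$ is qualified,
hence so is $C\cup\{u,v\}$ by Claim \ref{claim:ci}(b). But this set contains
no progression.
\end{proof}


\section{Structures realized by perfect schemes with small shares}\label{sec:moment}

We now describe, for every $\lambda$, the structures which have a perfect
scheme with $\lambda$-bit shares. In the role played by span programs in
\cite{csirmaz} we use an object which assigns one random variable to each
participant, and multiplies these instead of adding them.

\begin{Definition}
A \emph{moment program} consists of jointly distributed real random
variables: a bounded \emph{target} $\tau$, and an $\eta_p$ with
$|\eta_p|\le1$ for each $p\in P$. Its \emph{moment function} is
$$
   \phi(F)=\E\Big(\tau\prod_{p\in F}\eta_p\Big),\qquad F\subseteq P\text{ finite}.
$$
The program \emph{realizes} the family $\gen\{F:\phi(F)\ne0\}$.
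\end{Definition}

\begin{claim}\label{claim:algebra}
Products and finite linear combinations of moment functions are moment
functions. A countable union of families realized by moment programs is
realized by a moment program.
\end{claim}
\begin{proof}
For a product run the two programs independently, and multiply the
corresponding variables. To get $\sum_nc_n\phi_n$, choose the index $n$ with
probability $w_n>0$, and run the $n$-th program with its target multiplied by
$c_n/w_n$. This works for an infinite sum, too, if the $c_n$ are small enough
to keep the target bounded. For a union take $\sum_nc_n\phi_n^2$ with small
positive $c_n$.
\end{proof}

The next proof looks at a scheme through the Fourier coefficients of
$\mu_+-\mu_-$, as is done for finite schemes in \cite{bivw}. The use of two
independent copies is borrowed from kernel tests of independence
\cite{gretton}.

\begin{Theorem}\label{thm:moment}
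For an access structure $\A$ and an infinite $\lambda$ these conditions are
equivalent.
\begin{enumerate}
\item[\upshape1.] $\A$ has a perfect scheme with $\lambda$-bit shares.
\item[\upshape2.] $\A$ is the union of at most $\lambda$ families realized by
moment programs.
\end{enumerate}
In particular, $\A$ has a perfect scheme with real shares if and only if it
is realized by a moment program.
\end{Theorem}
\begin{proof}
The last sentence follows from the equivalence and Claim
\ref{claim:algebra}.

\step{$1\Rightarrow2$}
Put $\sigma=\zeta-\E\zeta$, and mark an independent copy of the scheme by
primes. For each finite $K\subset\lambda$ take the program with target
$\sigma\sigma'$ in which $\eta_p$ is the indicator of $\xi_p|K=\xi'_p|K$. Its
moment function is
$$
  \phi_K(F)=\sum_z\Big(\E\big(\sigma\cdot\mathbf 1[\,\xi_F|K=z\,]\big)\Big)^2 ,
$$
which is zero exactly when $\xi_F|K$ is independent of $\zeta$. So every
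$\phi_K$ vanishes on the finite unqualified sets. If all $\phi_K$ vanish on
all finite subsets of $A$, then $\xi_A$ is independent of $\zeta$, and $A$ is
unqualified.

\step{$2\Rightarrow1$}
By Claim \ref{claim:combine}(a) it is enough to turn one program into a
perfect scheme with real shares. Scale it so that $|\tau|\le1$. Draw the
variables of the program, and then draw conditionally independent signs $t$
and $y_p$ with expectations $\tau$ and $\eta_p$. The empty set is
unqualified, so $\E t=\phi(\emptyset)=0$. Let $\nu_\pm$ be the distribution
of $(y_p:p\in P)$ given $t=\pm1$. For $y_F=\prod_{p\in F}y_p$ we get
\begin{equation}\label{eq:fourier}
   \int y_F\,d\nu_+-\int y_F\,d\nu_-=2\,\E(t\,y_F)=2\phi(F).
\end{equation}
The dealer takes countably many independent samples from $\nu_\zeta$, and
tells $p$ the $p$-th coordinate of each. If $\phi$ vanishes on all finite
subsets of $B$, then by (\ref{eq:fourier}) the marginals of $\nu_+$ and
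$\nu_-$ on $B$ have the same Fourier coefficients, so they are equal. If
$\phi(F)\ne0$, then the averages of $y_F$ over the samples converge almost
surely to $\int y_F\,d\nu_\zeta$, and this limit reveals $\zeta$.
\end{proof}


\section{Graphs and bounded structures}\label{sec:labels}

For two classes of structures the share size can be read off without any
reference to probability. The characterizations have the same form as those
in \cite{csirmaz}, with a more restrictive notion of an open set.

\begin{Definition}
A \emph{$\lambda$-labeling} is a collection of at most $\lambda$ functions
$\ell_i$ defined on $P$, with arbitrary values. For a finite set $J$ of
indices, the \emph{$J$-pattern} of the tuple $(p_1,\dots,p_m)$ records which
of the equalities
$$
   \ell_i(p_a)=\ell_j(p_b),\qquad i,j\in J,\quad 1\le a,b\le m
$$
hold. An open family $\A$ is \emph{$\lambda$-open} if there is a
$\lambda$-labeling with the following property. Whenever $p_1,\dots,p_m$ are
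distinct and form a member of $\A$, there is a finite $J$ such that every
$m$-tuple of distinct participants with the same $J$-pattern forms a member
of $\A$.
\end{Definition}

Finite graphs described by boundedly many equalities between labels are
studied in communication complexity \cite{hhh,hwz}. There it is also a
standard step to write an equality test as an inner product, as we do below.
First we show that every scheme gives rise to a labeling.

\begin{claim}\label{claim:labels}
In a scheme with $\lambda$-bit shares the family
$\A_\eps=\{A:\err(A)<\eps\}$ is $\lambda$-open for every $\eps>0$.
\end{claim}
\begin{proof}
It is open by Claim \ref{claim:err}(a). By Maharam's theorem, the measure
algebra of any probability space has a measure preserving embedding into that
of the fair coin tossing measure on some $\{0,1\}^\Gamma$, see
\cite[\S332]{fremlin}. So, without changing their joint distribution, we may
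assume that $\zeta$ and all bits of all shares are measurable functions of
independent fair bits $w_\gamma$, $\gamma\in\Gamma$.

Fix a finite $K\subset\lambda$ and an integer $n\ge1$. For each $p$ choose
finitely many indices $\gamma_1,\dots,\gamma_r$ and a table
$T:\{0,1\}^r\to\{\pm1\}\times\{0,1\}^K$ such that
$$
   Z_p=T(w_{\gamma_1},\dots,w_{\gamma_r})
$$
differs from $(\zeta,\xi_p|K)$ with probability less than $1/n$. We record
these choices in countably many labels. Let $\ell_{K,n,i}(p)=\gamma_i$, with
a dummy value for $i>r$. For each possible table $T'$ let $\ell_{K,n,T'}(p)$
be $1$ if $p$ uses $T'$, and $0$ otherwise. Doing this for all $K$ and $n$,
and adding a label with constant value $1$, we get a $\lambda$-labeling.

Let $\err(\{p_1,\dots,p_m\})<\eps$, where we may assume $m\ge1$. Choose $K$,
$n$, and a guess $g$ which reads only the positions in $K$ and fails with
probability less than $\eps-2m/n$. Let $J$ contain the constant label, the
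labels $\ell_{K,n,T}$ for the tables used by $p_1,\dots,p_m$, and the labels
$\ell_{K,n,i}$ for $i$ up to the largest arity of these tables. If
$(q_1,\dots,q_m)$ has the same $J$-pattern, then $q_a$ uses the same table as
$p_a$, and the same coincidences occur among the inputs of the tables. Thus
$(Z_{p_1},\dots,Z_{p_m})$ and $(Z_{q_1},\dots,Z_{q_m})$ are identically
distributed. It follows that the failure probabilities of $g$ on the two
tuples differ by at most $2m/n$, and so $\err(\{q_1,\dots,q_m\})<\eps$.
\end{proof}

For graphs we use Gaussian variables. In the Gaussian schemes of
\cite{csirmaz} the secret shifts the expectation of the shares. Here it is
hidden in their covariance.

\begin{claim}\label{claim:gauss}
Let $a_p$, $b_p$ for $p\in P$ be vectors in a real Hilbert space. Join
$p\ne q$ if $\langle a_p,b_q\rangle\ne0$ or $\langle a_q,b_p\rangle\ne0$.
This graph has a perfect scheme with real shares.
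\end{claim}
\begin{proof}
Extend the space by new orthonormal vectors $e_p$, and replace $a_p$ and
$b_p$ by $a_p+e_p$ and $b_p-\langle a_p,b_p\rangle e_p$. Now
$\langle a_p,b_p\rangle=0$, and $\langle a_p,b_q\rangle$ is unchanged for
$p\ne q$. Let $W$ be a centered Gaussian process on the space with
$\E\,W(a)W(b)=\langle a,b\rangle$, see \cite{janson}. Participant $p$ gets
the pair
$$
    \big(\,W(a_p),\ \zeta\,W(b_p)\,\big)
$$
for each of countably many independent copies of $W$.

If $\langle a_p,b_q\rangle\ne0$, then $p$ and $q$ average the products
$W(a_p)\cdot\zeta W(b_q)$, and obtain $\zeta\langle a_p,b_q\rangle$ in the
limit. If $B$ spans no edge, then the Gaussian families $(W(a_p):p\in B)$ and
$(W(b_p):p\in B)$ are uncorrelated, hence independent. The second one is
symmetric, so multiplying it by $\zeta$ does not change the joint
distribution.
\end{proof}

\begin{Theorem}\label{thm:perfect}
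Let $\A$ be a graph or a bounded structure, and let $\lambda$ be infinite.
These conditions are equivalent.
\begin{enumerate}
\item[\upshape1.] $\A$ has a perfect scheme with $\lambda$-bit shares.
\item[\upshape2.] $\A$ has a weakly perfect scheme with $\lambda$-bit shares.
\item[\upshape3.] $\A$ is $\lambda$-open.
\end{enumerate}
If $\A$ is a graph and $\lambda=\aleph_0$, then one more can be added.
\begin{enumerate}
\item[\upshape4.] There are vectors $a_p$, $b_p$ in a real Hilbert space such
that distinct $p$ and $q$ are adjacent exactly when
$\langle a_p,b_q\rangle\ne0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Clearly $1\Rightarrow2$. For $2\Rightarrow3$ note that $\A=\A_\delta$ with
the $\delta$ of Claim \ref{claim:err}(c), and use Claim \ref{claim:labels}.
Claim \ref{claim:gauss} gives $4\Rightarrow1$.

Now assume 3. Call a $J$-pattern of $m$-tuples \emph{good} if all tuples of
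distinct participants having this pattern are qualified. There are at most
$\lambda$ good patterns, and every finite qualified set, in any order, has
one of them. Fix a good pattern, and let $\chi(p_1,\dots,p_m)$ be the
indicator of having it. This is a polynomial in the indicators of the
equalities $\ell_i(p_a)=\ell_j(p_b)$. If $r(x)$ are independent uniform signs
indexed by the label values, then the indicator of this equality is
$\E\,r(\ell_i(p_a))\,r(\ell_j(p_b))$. Using a separate independent family $r$
for each factor of each monomial, we get a finite sum
\begin{equation}\label{eq:pattern}
   \chi(p_1,\dots,p_m)=\sum_hc_h\,\E\prod_{a=1}^mf_{h,a}(p_a),
\end{equation}
where the $c_h$ are constants and the $f_{h,a}(p)$ are random signs.

\step{$3\Rightarrow1$ and $3\Rightarrow4$ for graphs}
Only patterns with $m=2$ are needed. Then (\ref{eq:pattern}) says
$\chi(p,q)=\langle a_p,b_q\rangle$, where $a_p=(c_hf_{h,1}(p))_h$ and
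$b_q=(f_{h,2}(q))_h$ lie in a finite direct sum of $L^2$ spaces. So the graph
is the union of at most $\lambda$ graphs covered by Claim \ref{claim:gauss},
and Claim \ref{claim:combine}(a) gives 1. The vectors belonging to one
pattern have bounded norm. If there are only countably many patterns, take
the direct sum of their vectors with small positive weights. The resulting
inner product is a positive combination of the indicators $\chi$, which
proves 4.

\step{$3\Rightarrow1$ for bounded structures}
Choose $k\ge m$ so that no unqualified set has more than $k$ elements. Let
$N(F)$ be the sum of $\chi$ over the $m$-tuples of distinct elements of $F$.
We construct a moment function which equals $N(F)$ whenever $|F|\le k$. Such
a function vanishes on all unqualified sets, and is positive on the sets
having our pattern. Taking one for each good pattern, we can then apply
Theorem \ref{thm:moment}.

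By Claim \ref{claim:algebra} we may treat each $h$ in (\ref{eq:pattern})
separately. For $t=(t_0,\dots,t_m)$ in the cube $Q=[0,\frac1{m+1}]^{m+1}$,
$$
   \phi_t(F)=\E\prod_{p\in F}\Big(t_0+\sum_{a=1}^mt_af_{h,a}(p)\Big)
$$
is a moment function with target $1$. For fixed $F$ it is a polynomial in $t$
of degree $|F|$, and
\begin{equation}\label{eq:derivative}
  \frac{\partial^m\phi_t(F)}{\partial t_1\cdots\partial t_m}\bigg|_{t=(1,0,\dots,0)}
  =\sum_{\substack{p_1,\dots,p_m\in F\\ \text{distinct}}}\E\prod_{a=1}^mf_{h,a}(p_a).
\end{equation}
The polynomials of degree at most $k$ form a finite dimensional space. Only
the zero polynomial vanishes on $Q$, so the evaluations at points of $Q$ span
the dual space. Hence on these polynomials the derivative in
(\ref{eq:derivative}) is a fixed finite linear combination of such
evaluations. The same combination of the functions $\phi_t$ is a moment
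function, and it equals the right hand side of (\ref{eq:derivative}) for
$|F|\le k$, as required.
\end{proof}

\begin{Theorem}\label{thm:ramp}
Let $\A$ be a graph or a bounded structure, and let $\lambda$ be infinite.
These conditions are equivalent.
\begin{enumerate}
\item[\upshape1.] $\A$ has a ramp scheme with $\lambda$-bit shares.
\item[\upshape2.] $\A$ has a weakly ramp scheme with $\lambda$-bit shares.
\item[\upshape3.] $\A$ is the intersection of countably many $\lambda$-open
families.
\end{enumerate}
\end{Theorem}
\begin{proof}
Again $1\Rightarrow2$ is clear. In a weakly ramp scheme
$\A=\bigcap_n\A_{1/n}$, so Claim \ref{claim:labels} gives $2\Rightarrow3$.

\step{$3\Rightarrow1$}
Let $\A=\bigcap_n\mathcal U_n$ with $\lambda$-open $\mathcal U_n$. If $\A$ is
bounded, then so is every $\mathcal U_n$. If $\A$ is a graph, replace
$\mathcal U_n$ by the graph formed by its two-element members. This graph is
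$\lambda$-open with the same labeling, and as a structure it lies between
$\A$ and $\mathcal U_n$. In both cases Theorem \ref{thm:perfect} and Claim
\ref{claim:combine}(b) provide the scheme.
\end{proof}

Dibert and Csirmaz \cite[Section 3.4]{examples} describe a perfect
$2$-threshold scheme with real shares for continuum many participants, and
note that they could not extend the construction to higher thresholds. If a
sequence of reals may be coded as one real, which their scheme avoids, then
neither the threshold nor the number of participants matters. The two linear
constructions of \cite{csirmaz} cannot match this. Recall that in a span
program a set is qualified if its vectors span the target vector, and that a
Hilbert-space program uses the closed span instead.

\begin{Corollary}\label{cor:threshold}
Let $P$ be any infinite set. For each integer $k\ge2$ the sets with at least
$k$ elements form a structure which has a perfect scheme with real shares. If
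$|P|>2^\lambda$, then for $k=2$ it is realized neither by a span program over
a finite field nor by a Hilbert-space program with at most $\lambda$ vectors
per participant.
\end{Corollary}
\begin{proof}
A threshold structure is bounded, and it is $\aleph_0$-open with any
labeling.

Take a Hilbert-space program with target $v$, and let $V_p$ be the closed
span of the vectors of $p$. It has a dense subset $\{u_p^i:i<\lambda\}$. For
some $\eps>0$, more than $2^\lambda$ participants satisfy
$\operatorname{dist}(v,V_p)>3\eps$. Order them linearly, and color the pair
$p<q$ by an $(i,j)$ for which $d_{pq}=v-u_p^i-u_q^j$ has norm less than
$\eps$. By the Erd\H os--Rado theorem \cite{jech}, every coloring of the
pairs of more than $2^\lambda$ points by $\lambda$ colors has a monochromatic
triangle $p<q<r$. Then
$$
    v-u_q^i-u_q^j=d_{pq}+d_{qr}-d_{pr}
$$
has norm less than $3\eps$, a contradiction. Over a finite field the span
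$V_p$ has at most $\lambda$ elements, and the same argument with $d_{pq}=0$
gives $v\in V_q$.
\end{proof}


\section{Weaker security allows smaller shares}\label{sec:gaps}

The structures in this section are open, so they can be realized by schemes
of all four types. The types differ in the share size they need. We first
separate ramp schemes from weakly perfect ones. As in \cite{tao-tserunyan},
the lower bound comes from a large set of vertices which look alike.

\begin{Theorem}\label{thm:gap1}
For every infinite $\lambda$ there is a graph which has a ramp scheme with
real shares, but no weakly perfect scheme with $\lambda$-bit shares.
\end{Theorem}
\begin{proof}
Let $|X|=(2^\lambda)^+$. The vertex set of the graph $H$ is the disjoint
union of $X$ and $X^\omega$. Both parts are cliques, and $x\in X$ is joined
to $y=(y_0,y_1,\dots)$ if $x$ does not occur in $y$.

Define $H_n$ in the same way, but join $x$ to $y$ if
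$x\notin\{y_0,\dots,y_n\}$. It is $\aleph_0$-open: use the labels
$\ell_i(x)=x$ and $\ell_i(y)=y_i$, the indicator of $X$, and the constant
$1$. A pair is an edge of $H$ if and only if it is an edge of all $H_n$, and
any three vertices span an edge of $H$. Hence
$\gen(H)=\bigcap_n\gen(H_n)$, and Theorem \ref{thm:ramp} gives the ramp
scheme.

By Theorem \ref{thm:perfect} it remains to show that $H$ is not
$\lambda$-open. Suppose it is, and let $S(p)$ be the set of label values of
$p$. The $\Delta$-system lemma \cite[II.1.6]{kunen} says that among
$(2^\lambda)^+$ sets of size at most $\lambda$ there are $(2^\lambda)^+$ with
the same pairwise intersection $D$. Apply it to the sets $S(x)$, $x\in X$.
For each selected $x$ record which of its labels are equal to each other, and
which of them equals which element of $D$. There are at most $2^\lambda$
possible records, so they coincide on a set $Z$ of size $(2^\lambda)^+$.

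Let $y$ be a sequence of distinct elements of $Z$. The sets $S(x)-D$ for
$x\in Z$ are disjoint, so we can pick an $x\in Z$ which does not occur in $y$
and for which $S(x)-D$ avoids $S(y)$. Let $J$ be the finite index set
certifying the edge $xy$. For all but finitely many $n$ the set $S(y_n)-D$
contains none of the values $\ell_j(y)$, $j\in J$. For such an $n$ the pairs
$(y_n,y)$ and $(x,y)$ have the same $J$-pattern. But $y_n$ is not joined to
$y$.
\end{proof}

By Theorem \ref{thm:perfect}, graphs cannot separate perfect schemes from
weakly perfect ones. Allowing three-element generators changes this. For an
infinite cardinal $\kappa$ take the complete bipartite graph with sides $L$
and $R$, both of size $\kappa$. The participants of the structure
$\mathcal K_\kappa$ are the vertices and the edges of this graph. Its minimal
qualified sets are
\begin{itemize}
\item[(i)] two vertices on the same side,
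\item[(ii)] three edges with a common endpoint,
\item[(iii)] an edge together with its two endpoints.
\end{itemize}

\begin{Theorem}\label{thm:gap2}
Let $\kappa$ and $\lambda$ be infinite cardinals.
\begin{itemize}
\item[\upshape(a)] For every $c>1$ the structure $\mathcal K_\kappa$ has a
weakly perfect scheme with constant $c$ and with real shares.
\item[\upshape(b)] It has a perfect scheme with $\lambda$-bit shares if and
only if $\kappa\le\lambda^+$.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) The scheme has several parts, which are independent given $\zeta$. Using
Corollary \ref{cor:threshold}, share $\zeta$ with threshold $2$ on each side,
and with threshold $3$ among the edges at each vertex. Everybody takes part
in at most two of these schemes. They serve the sets in (i) and (ii), and on
an unqualified set their distribution does not depend on $\zeta$.

The sets in (iii) are served by rounds $n=n_0,n_0+1,\dots$, where $n_0\ge2$.
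Put $\rho_n=n^{-1/2}$. In the spirit of Kakutani's dichotomy \cite{kakutani},
we will use that $\sum\rho_n^2$ diverges while $\sum\rho_n^3$ converges. In
round $n$ the dealer chooses independent signs: a uniform $r_w$ for each
vertex $w$, and an $s_e$ with expectation $\rho_n$ for each edge $e$. She
gives
$$
  \zeta r_u \text{ to } u\in L,\qquad r_v\text{ to } v\in R,\qquad
  r_ur_vs_e\text{ to the edge } e=uv .
$$
The product of these three values is $\zeta s_e$. Add up these products for
$n\le N$ with weights $\rho_n$. Given $\zeta$, the sum has expectation
$\zeta h_N$ and variance at most $h_N$, where
$h_N=\sum_{n=n_0}^N\rho_n^2\to\infty$. By Chebyshev's inequality
$\err(\{u,v,e\})=0$, so this triple determines the secret.

Let $B$ be a finite unqualified set, and look at one round. The edges in $B$
form disjoint paths and cycles, and $B$ has at most one vertex on each side.
Shares in different connected components are independent given $\zeta$. Only
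the component of a vertex $u\in B\cap L$ involves $\zeta$. If it has no
vertex from $B\cap R$, then substituting $\zeta r_w$ for $r_w$ throughout the
component shows that the distribution of its shares does not depend on
$\zeta$.

Otherwise it contains a vertex $v\in B\cap R$, and one or two paths from $u$
to $v$. Their lengths $l_i$ are odd, and $l_i\ge3$ as $uv\notin B$. A product
of shares from the component has non-zero conditional expectation only if
every $r_w$ cancels. This happens for the empty product, for $u$ and $v$
together with one of these paths, and for the whole cycle if there is one. By
Fourier inversion, the conditional probability of an outcome in the component
is a constant multiple of
$$
     \prod_i\big(1+\zeta\sigma_i\rho_n^{l_i}\big),
$$
where $\sigma_i$ is the product of the values received by $u$, by $v$, and by
the edges of the $i$-th path. Therefore, over any finite number of rounds,
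changing $\zeta$ changes the probability of an outcome by a factor of at most
$$
    \prod_{n\ge n_0}\Big(\frac{1+\rho_n^3}{1-\rho_n^3}\Big)^2 .
$$
This is less than $c$ if $n_0$ is large. By the monotone class theorem the
bound extends to all events of all unqualified sets, finite or not.

\medskip
(b) If $\kappa\le\lambda^+$, use Theorem \ref{thm:worst}. Suppose
$\kappa\ge\lambda^{++}$, and that there is a perfect scheme with
$\lambda$-bit shares. Theorem \ref{thm:moment} gives at most $\lambda$ moment
functions which vanish on the finite unqualified sets, such that on each
minimal qualified set one of them is non-zero. We may assume that their
targets satisfy $|\tau|\le1$, and that the collection is closed under
negation. Color the edge $uv$ by a pair $(\phi,\delta)$, where $\delta>0$ is
rational and $\phi(\{u,v,uv\})\ge\delta$. This uses at most $\lambda$ colors.

Fix $L_0\subseteq L$ of size $\lambda^+$. Each $v\in R$ sends infinitely many
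edges of some color to $L_0$. One color $(\phi,\delta)$ works for
$\lambda^{++}$ many $v$. As $L_0$ has only $\lambda^+$ finite subsets, this
color contains a complete bipartite graph $K_{N,N}$ for every integer $N$.

Let $\tau$ and $\eta_p$ be the variables of the program of $\phi$. On such a
$K_{N,N}$ form the random vectors $x=(\eta_u)/\sqrt N$ and
$y=(\eta_v)/\sqrt N$, and the random matrix $M=(\eta_{uv})/N$. The Euclidean
norms of $x$ and $y$, and the operator norm of $M$, are at most $1$. Put
$$
    m_j=\E\big(\tau\,x^{\mathsf T}(MM^{\mathsf T})^jMy\big).
$$
Expanding the product, $m_j$ is the average of
$$
   \E\big(\tau\,\eta_{u_0}\,\eta_{u_0v_0}\,\eta_{u_1v_0}\,\eta_{u_1v_1}\cdots
   \eta_{u_jv_j}\,\eta_{v_j}\big)
$$
over the $N^{2j+2}$ walks $u_0v_0u_1v_1\dots u_jv_j$. In particular
$m_0\ge\delta$. If $j\ge1$ and the vertices of the walk are distinct, then
its edges and its two endpoints form an unqualified set, so the term is zero.
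The proportion of the other walks is at most $j(j+1)/N$. Thus
$|m_j|\le j(j+1)/N$ for $j\ge1$.

By the singular value decomposition, for every integer $d\ge1$ the norm of
$(I-MM^{\mathsf T})^dM$ is at most
$\max_{0\le t\le1}t(1-t^2)^d\le1/\sqrt d$. Consequently
$$
   \delta-\frac{2^dd(d+1)}N\le\sum_{j=0}^d(-1)^j\binom djm_j\le\frac1{\sqrt d}.
$$
Letting first $N$ and then $d$ tend to infinity gives $\delta\le0$, a
contradiction.
\end{proof}

For $\kappa=2^{\aleph_0}$ the participants can be viewed as the horizontal
lines, the vertical lines and the points of the plane. On them, real shares
with arbitrarily small leakage always exist. The leakage can be removed
completely if and only if the continuum hypothesis holds.


\section{Conclusion}\label{sec:conclusion}

We asked whether a real number is always enough for a share. In the worst
case the answer depends only on the number of participants, the limit being
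$\aleph_1$, and the security requirement plays no role. For a particular
structure the number of participants can be irrelevant, as it is for
thresholds, while the security requirement can change the share size by any
amount.

The restriction to graphs and bounded structures in Section \ref{sec:labels}
cannot be dropped. For Theorem \ref{thm:perfect} this is shown by Theorem
\ref{thm:gap2}. For Theorem \ref{thm:ramp} take $\kappa=\aleph_2$ and keep
only the generators (iii) of $\mathcal K_\kappa$. This structure is
$\aleph_0$-open, yet the proof of Theorem \ref{thm:ch}(a), with edges in
place of midpoints, shows that it has no weakly ramp scheme with real shares.
Moment programs describe the perfect case for all structures, but they are
analytic objects. Is there a combinatorial description for structures
generated by triples? What replaces moment programs for weakly perfect and
for ramp schemes?

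We have separated two of the three consecutive pairs of scheme types. The
third pair is open: does every structure which has a weakly ramp scheme with
real shares also have a ramp scheme with real shares? By Theorems
\ref{thm:worst} and \ref{thm:ramp}, a counterexample must have at least
$\aleph_2$ participants, and it can be neither a graph nor bounded.


\end{document}
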